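# Near-Optimal Nash Equilibria for Load-Aware Spectrum Access: Tight Round Bounds for Bounded Loads

Claude

*Autonomous unpublished manuscript*

**Abstract.** This letter studies the load-aware spectrum access game of Xu et al., in which each of $N$ small cells picks as many channels as its load. They proved that pure Nash equilibria (NE) exist, bounded their interference, and showed that one is reached in finitely many steps. We strengthen these guarantees, counting communication rounds with unrestricted message size and local computation. For every topology, every number of channels and every $\varepsilon\in(0,1]$, a randomized algorithm reaches an exact NE whose aggregate interference exceeds the global minimum by at most $\varepsilon$ per unit of load. For any fixed error probability it takes $O(\sqrt{N\log(2K)/\varepsilon})$ rounds, where $K$ is the largest load. For bounded loads and $\varepsilon\ge 1/N$ this is optimal in the worst case: a matching lower bound holds for two channels, unit loads and cells on a line. A variant takes a number of rounds linear in the maximum degree, up to logarithmic factors, for fixed $\varepsilon$. These bounds close the polynomial gap left by Balliu et al. for locally optimal cuts. We also compare an arbitrary NE with the optimum.

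**Index Terms:** small cell networks, dynamic spectrum access, potential game, locally optimal cut, LOCAL model.

## I. Introduction

Dense small cell networks have to assign channels without a central controller. Xu et al. [1] modeled this task as a graphical game with different cell loads. Their main theorem says that the game is an exact potential game [2], so that every allocation of minimum interference is a pure NE. They also showed that no NE is worse than a random allocation is in expectation, and that a distributed best response rule stops at some NE.

These results have two limitations: i) the NE that is reached is not compared with the optimal one, except by simulation, and ii) the time needed to reach it is only shown to be finite. This letter addresses both. Write $S$ for the aggregate interference, $S^*$ for its minimum, $L$ for the total load and $\Delta$ for the maximum degree. Time is measured in the LOCAL model [3], which limits neither message size nor local computation. The contributions are:

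1. Every NE satisfies $S\le\frac{1+\kappa(M-1)}{M}(S^*+L)$, where $M$ is the number of channels and $\kappa$ bounds the number of pairwise non-interfering neighbors of a cell. The factor is sharp for each $\kappa$ and $M$. In the plane, an NE can be worse than the optimum by a factor approaching $4-3/M$ (Theorem 1).
2. The main result removes this factor. For $0<\varepsilon\le1$, an exact NE with $S\le S^*+\varepsilon L$ is reached, with any fixed error probability, in $O(\sqrt{N\log(2K)/\varepsilon})$ rounds. It is also reached with high probability in $O(\Delta\varepsilon^{-1}\log^3N\log(KN))$ rounds (Theorem 3).
3. For two channels, unit loads and cells on a line, reaching any NE takes $\Omega(\min\{\Delta,\sqrt N\})$ rounds in the worst case. Reaching $S\le S^*+\varepsilon L$ takes $\Omega(\sqrt{N/\varepsilon})$ rounds for $1/N\le\varepsilon\le1$ (Theorem 4).

The link between graphical games and the LOCAL model was developed in [4]. The closest earlier work is that of Balliu et al. [5]. With two channels and unit loads, an NE is a locally optimal cut. For that problem they proved a randomized upper bound $O(\Delta^2\log^6N)$ and a lower bound $\Omega(\min\{\Delta,\sqrt N\})$, and left the polynomial gap open. Chang and Dolatabadi [6] obtained faster algorithms for a relaxed equilibrium condition. For exact equilibria with $\Delta\ge\sqrt N$, we know of no earlier bound better than the trivial $O(N)$.

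From [5] we take the idea of protecting a solution against joint improvements, with a threshold that rises from phase to phase, and the use of growing layers in the lower bound. Our schedule adapts network decomposition [7] and exponential shifts [8]. Three ingredients are new: i) a bound on how far a change spreads in terms of the number of cells in a ball, ii) a schedule over many scales that loses no factor of $\log N$, and iii) lower-bound networks that are geometrically realizable. The graphs of [5] contain large induced stars and so cannot arise from cells in the plane.

Section II gives the model. Section III analyzes the game and the algorithm. Section IV proves the lower bounds, and Section V concludes.

## II. System Model and Problem Formulation

Let $\mathcal N=\{1,\dots,N\}$ be the set of small cell access points (SAPs) and $\mathcal M=\{1,\dots,M\}$ the set of channels, with $N,M\ge2$. The interference graph $\mathcal G$ is a simple graph on $\mathcal N$ with degrees at most $\Delta$, where $\Delta\ge1$. The neighbor set of SAP $n$ is $\mathcal J_n$.

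In the geometric model of [1], two SAPs are adjacent when their Euclidean distance is less than $d_0$. We allow SAPs to share a location. Our upper bounds hold for arbitrary graphs.

We write $\operatorname{dist}$ for hop distance. The set of SAPs within $r$ hops of a SAP $v$ is $B(v,r)$, and $B(X,r)=\bigcup_{v\in X}B(v,r)$.

SAP $n$ has load $K_n\in\{1,\dots,M\}$ and selects a set $a_n\subseteq\mathcal M$ of $K_n$ channels. Its interference level and the network objective are

$$
s_n(a)=\sum_{j\in\mathcal J_n}|a_n\cap a_j|,\qquad S(a)=\sum_{n\in\mathcal N}s_n(a),\qquad S^*=\min_aS(a).
$$

Put $K=\max_nK_n$, $L=\sum_nK_n$ and $W=\sum_n\sum_{j\in\mathcal J_n}K_nK_j$. The number of channel switches between two profiles is

$$
D(a,b)=\sum_{n\in\mathcal N}|a_n\setminus b_n|.
$$

Since $|a_n|=|b_n|$, this is half a Hamming distance. Hence $D$ is a metric, and $D\le L$.

Communication follows the LOCAL model. In each synchronous round, every SAP exchanges arbitrary messages with its neighbors and performs arbitrary computation. Initially it knows its identifier, its load, its neighbors and the parameters $N,M,K,\Delta$. The problem is to reach, in as few rounds as possible, an NE $a$ with

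$$
S(a)\le S^*+\varepsilon L. \tag{1}
$$

## III. Graphical Game Model and Distributed Algorithm

### A. Equilibria of the Spectrum Access Game

In the game $\mathcal F$ of [1], player $n$ has utility $-s_n$.

**Definition 1 (Nash equilibrium).** A profile is a pure NE if no SAP $n$ can lower $s_n$ by changing only $a_n$.

**Definition 2 (Stability).** Let $\theta\ge0$ and $U\subseteq\mathcal N$. A profile $a$ is *$\theta$-stable on $U$* if $S(a)\le S(b)+\theta D(a,b)$ for every profile $b$ that agrees with $a$ outside $U$.

We recall two facts from [1]. First, a move by SAP $n$ changes $S$ by twice the change in $s_n$, because each edge is counted at both ends. Second, every NE satisfies

$$
S(a)\le W/M. \tag{2}
$$

Indeed, a uniformly random deviation gives SAP $n$ expected interference $K_n\sum_{j\in\mathcal J_n}K_j/M$.

Let $\kappa$ be the largest size of an independent set contained in some $B(n,1)$. Then $\kappa\le2$ on a line. In the plane $\kappa\le5$, a fact used in [9] to bound the price of anarchy of a different spectrum game.

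**Theorem 1.** *Every NE $a$ of $\mathcal F$ satisfies*

$$
S(a)\le\frac{1+\kappa(M-1)}{M}\,(S^*+L).
$$

*For every $\kappa\ge1$ and $M\ge2$, no smaller factor holds for all graphs with that value of $\kappa$. No factor below $4-3/M$ holds for all networks in the plane.*

*Proof.* For $X,Y\subseteq\mathcal N$, let $e(X,Y)$ count the pairs $(u,v)\in X\times Y$ with $\operatorname{dist}(u,v)\le1$. Put $\xi_u=|B(u,1)\cap X|$ for $u\in X$ and $\zeta_v=|B(v,1)\cap Y|$ for $v\in Y$.

We use the Caro–Wei argument [10]. Order $X$ uniformly at random. The elements that precede all their neighbors in $X$ form an independent set, which contains $u$ with probability $1/\xi_u$. Hence $\sum_{u\in X\cap B(v,1)}1/\xi_u\le\kappa$ for every $v$, and likewise for $Y$. Summing $2\le\zeta_v/\xi_u+\xi_u/\zeta_v$ over the counted pairs gives

$$
2e(X,Y)\le\kappa\,\big(e(X,X)+e(Y,Y)\big).
$$

Let $X_c$ be the set of users of channel $c$ in an optimal profile. Then $\sum_ce(X_c,X_c)=S^*+L$, and

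$$
W\le\sum_{c,c'}e(X_c,X_{c'})\le\big(1+\kappa(M-1)\big)(S^*+L).
$$

With (2), this proves the inequality.

For sharpness, take a properly $M$-colorable graph of average degree $\bar d$. Replace each vertex by a clique of $tM$ SAPs of unit load, and completely join the cliques of adjacent vertices. This preserves $\kappa$.

Splitting every clique equally among the channels is an NE with $S=N(t(1+\bar d)-1)$. Giving each clique the color of its vertex shows that $S^*+L\le NtM$. As $t\to\infty$, any valid factor is therefore at least $(1+\bar d)/M$.

Now take the graph on $\mathbb Z_M^\kappa$ in which two vectors are adjacent when they differ in one coordinate. It has parameter $\kappa$ and degree $\kappa(M-1)$, and the coordinate sum is a proper coloring. This gives the first sharpness claim.

In the plane, take the triangular lattice generated by $d_0(1,0)$ and $d_0(\frac12,\frac{\sqrt3}2)$, and its translates by $(cd_0/M,0)$ for $0\le c<M$. Each translate is independent. Each point is adjacent to four points of every other translate: two in its own row and one in each neighboring row. Large square patches thus have $\bar d\ge4(M-1)-o(1)$. ∎

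So the choice of equilibrium matters. Stability selects a good one.

**Lemma 1.** *If $a$ is $\theta$-stable on $\mathcal N$ and $\theta\le\varepsilon\le1$, then $a$ is an NE and satisfies (1).*

*Proof.* Comparing $a$ with an optimal profile gives (1). If $a_n$ is not a best response, some channel outside $a_n$ is used by fewer neighbors than some channel in $a_n$. Exchanging the two gives a profile $b$ with $D(a,b)=1$ and $S(b)\le S(a)-2$, contrary to stability. ∎

We will enlarge the stable region step by step, raising $\theta$ by a small amount $\delta$ each time. The next definition identifies the SAPs that a distant step cannot disturb.

**Definition 3 (Shielded SAP).** Let $R\in\{1,2,4,\dots\}$ and $0<\delta\le1$. A SAP $v$ is *$(R,\delta)$-shielded* if

$$
\delta R>5\Delta\ln(KN)\qquad\text{or}\qquad\delta R^2>20\ln(4K)\,|B(v,R)|. \tag{3}
$$

**Theorem 2.** *Let $a$ be $\theta$-stable on $U$, let $X\subseteq\mathcal N$, and let $0<\delta\le1$. Let $b$ minimize*

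$$
S(b)+(\theta+\delta)D(a,b) \tag{4}
$$

*among the profiles that agree with $a$ outside $U\cup X$. Then:*

*(i) $b$ is $(\theta+\delta)$-stable on $U\cup X$;*

*(ii) $b_v=a_v$ for every $(R,\delta)$-shielded SAP $v\notin B(X,R)$.*

*Proof.* If $c$ agrees with $b$ outside $U\cup X$, minimality and the triangle inequality give

$$
S(b)\le S(c)+(\theta+\delta)\big(D(a,c)-D(a,b)\big)\le S(c)+(\theta+\delta)D(b,c).
$$

This proves (i).

For (ii), suppose that $b_v\ne a_v$ and $B(v,R)\cap X=\emptyset$. We show that both inequalities in (3) fail. Put

$$
w_n=|a_n\setminus b_n|,\qquad z_n=\mathbf 1_{b_n}-\mathbf 1_{a_n}\in\{-1,0,1\}^M,\qquad T_t=\sum_{n\in B(v,t)}w_n\ge1.
$$

Let $\ell_t$ be the number of SAPs $n$ with $\operatorname{dist}(v,n)=t$ and $w_n>0$.

Fix $0\le t<R$. Let $b'$ equal $b$ on $B(v,t)$ and $a$ elsewhere. Let $b''$ equal $a$ on $B(v,t)$ and $b$ elsewhere. Since $B(v,t)$ misses $X$, the profile $b'$ differs from $a$ only in $U$. Stability of $a$ and minimality of $b$ give, respectively,

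$$
S(b')-S(a)\ge-\theta T_t,\qquad S(b'')-S(b)\ge(\theta+\delta)T_t.
$$

Add these inequalities. Every edge cancels except those leaving $B(v,t)$, and such an edge $\{n,j\}$ contributes $-2\langle z_n,z_j\rangle$. Thus

$$
\delta T_t\le-2\sum_{j:\,\operatorname{dist}(v,j)=t+1}\ \sum_{n\in\mathcal J_j\cap B(v,t)}\langle z_n,z_j\rangle .
$$

Each inner sum has at most $\mu_t=\min\{\Delta,\ell_t\}$ nonzero terms, and $|\langle z_n,z_j\rangle|\le2w_j$. Hence $\delta T_t\le4\mu_t(T_{t+1}-T_t)$. In particular $\mu_t\ge1$. Using $\ln(1+x)\ge x/(1+x)$ and $\delta\le1$, we obtain

$$
\ln\frac{T_{t+1}}{T_t}\ge\frac{\delta}{5\min\{\Delta,\ell_t\}}\qquad(0\le t<R). \tag{5}
$$

Summing (5) gives $\delta R/(5\Delta)\le\ln T_R\le\ln(KN)$. So the first inequality in (3) fails.

For the second, put $V_r=\ell_0+\dots+\ell_r$, so that $V_r\le T_r\le KV_r$. We claim that

$$
\delta r^2\le20\ln(4K)\,V_r\qquad(r=1,2,4,\dots,R). \tag{6}
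$$

This holds for $r=1$ because $V_1\ge1$. Assume it for some $r\le R/2$. If $V_{2r}\ge4V_r$, it follows for $2r$. Otherwise, the Cauchy–Schwarz inequality and (5) give

$$
\frac{\delta r^2}{5V_{2r}}\le\sum_{t=r}^{2r-1}\frac{\delta}{5\ell_t}\le\ln\frac{T_{2r}}{T_r}\le\ln\frac{KV_{2r}}{V_r}<\ln(4K),
$$

which again yields (6) for $2r$. Since $V_R\le|B(v,R)|$, the second inequality in (3) fails too. ∎

Two features of Theorem 2 drive the algorithm:

- The minimization (4) is over all of $U\cup X$, but its solution changes only SAPs near $X$.
- A change reaches a SAP from more than $R$ hops away only if its $R$-ball holds at least $\delta R^2/(20\ln(4K))$ SAPs. Sparse regions can therefore use a smaller radius and a smaller $\delta$ at the same time.

### B. Distributed Algorithm with Switching Penalties

A *schedule* is a list of steps $(X,R,\delta)$. Here $X$ is a set of SAPs, each of which knows that it belongs to $X$, and $R$ and $\delta$ are known to all SAPs. The *groups* of a step are the connected components of the subgraph induced by $B(X,R)$.

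---

**Algorithm 1: Joint response with switching penalties**

**1) Initialization.** Start from any profile $a$, with $U=\emptyset$ and $\theta=0$.

**2) For each step $(X,R,\delta)$ of the schedule:**

- In parallel, each group $Z$ minimizes $S(b)+(\theta+\delta)D(a,b)$ over the selections of the SAPs in $Z\cap(U\cup X)$, holding all other selections fixed. Ties are broken lexicographically.
- The new selections replace the old ones in $a$. Set $U\leftarrow U\cup X$ and $\theta\leftarrow\theta+\delta$.

---

Suppose that every group of a step lies in a ball of radius $H$. Then the step takes $O(H+R)$ rounds, since a SAP only has to learn its group and the selections adjacent to it. Each step is allotted a preset number of rounds. A SAP whose group is too large for that allotment keeps its selection.

The next lemma produces small groups. Its overhead depends on the fraction of the network that lies in a ball, and not on $N$.

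**Lemma 2.** *Let $R\ge1$ be an integer and $m\ge16$. Let $Y\subseteq\mathcal N$ satisfy $|B(v,R)|\ge N/m$ for all $v\in Y$, and put $q=\lceil2\log_2m\rceil$. In $O(R\log m)$ rounds the SAPs can choose $X_1,\dots,X_q\subseteq Y$ such that, with probability at least $1-2/m$, these sets cover $Y$ and every component of the subgraph induced by each $B(X_i,R)$ lies in a ball of radius $O(R\log m)$.*

*Proof.* Run $q$ independent trials in parallel. In each trial, every SAP $u$ draws an exponential variable $g_u$ of mean one. Its score at $v$ is

$$
f_v(u)=g_u-\frac{\operatorname{dist}(u,v)}{14R}.
$$

Let $H=\lceil14R(6\ln m+1)\rceil$. A SAP $v\in Y$ joins $X_i$ if, in trial $i$, some $u\in B(v,H)$ beats all other scores from $B(v,H)$ by more than $3/14$. We call $u$ the winner at $v$.

Fix a maximal set $Y_0\subseteq Y$ with pairwise distances greater than $2R$. The balls $B(y,R)$ with $y\in Y_0$ are disjoint, so $|Y_0|\le m$. Every SAP of $Y$ is within $2R$ hops of $Y_0$.

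*Truncation.* Consider the event that, in every trial, all variables are at most $\ln(Nm^3)$ and each $B(y,R)$ with $y\in Y_0$ contains a variable at least $\ln(N/m^3)$. The second requirement is automatic if $N\le m^3$. Otherwise it fails for a given ball and trial with probability at most $(1-m^3/N)^{N/m}\le e^{-m^2}$. Since $q\le m$, the event fails with probability at most $q/m^3+qme^{-m^2}\le1/m$.

On this event, each $v\in Y$ receives a score of at least $\ln(N/m^3)-3/14$ from $B(v,3R)$. All scores from outside $B(v,H)$ are below $\ln(N/m^3)-1$. So the sets $X_i$ are the same as if all SAPs competed at every $v$. We analyze that untruncated rule.

*Covering.* Fix $y\in Y_0$. For every real $x$ we have $\Pr(g_u>x+\frac12)\ge e^{-1/2}\Pr(g_u>x)$. Condition on the variables other than $g_u$, and then sum over the SAPs $u$ reachable from $y$. This shows that the best score at $y$ leads by more than $1/2$ with probability at least $e^{-1/2}>1/2$.

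Moving $2R$ hops changes each score by at most $1/7$. Such a lead therefore puts all of $Y\cap B(y,2R)$ into $X_i$. Hence the sets fail to cover $Y$ with probability at most $m2^{-q}\le1/m$.

*Radius.* Let $v,v'\in X_i$ have distance at most $2R+1\le3R$. If their winners $u,u'$ were different, then

$$
\tfrac{6}{14}<f_v(u)-f_v(u')+f_{v'}(u')-f_{v'}(u)\le\tfrac{6}{14},
$$

which is impossible. The members of $X_i$ in one component of $B(X_i,R)$ are linked by a chain of such pairs, so they share a winner $u$. The component lies in $B(u,H+R)$. ∎

**Theorem 3 (Main result).** *For every interference graph, every number of channels, all loads and every $\varepsilon\in(0,1]$, Algorithm 1 with a suitable schedule reaches a pure NE $a$ with*

$$
S(a)\le\min\{\,S^*+\varepsilon L,\ W/M\,\}.
$$

*Including the construction of the schedule, it can be run in the LOCAL model in any of the following numbers of rounds:*

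*(a) $O\big(\sqrt{N\log(2K)/\varepsilon}\,\log^{5/2}(1/p)\big)$, with failure probability at most $p$, for any $p\in(0,\frac12]$;*

*(b) $O\big(\Delta\varepsilon^{-1}\log^3N\log(KN)\big)$, with failure probability at most $1/N$;*

*(c) $O\big(\min\{\Delta/\varepsilon,\sqrt{N/\varepsilon}\}\log^{C}(KN)\big)$, deterministically.*

*The constant $C$ and all implied constants are absolute.*

*Proof.* Call a schedule *valid* if it has the following three properties:

1. Its sets cover $\mathcal N$.
2. Its increments $\delta$ sum to at most $\varepsilon$.
3. At each step $(X,R,\delta)$, every SAP of the current set $U$ is $(R',\delta)$-shielded for some $R'\le R$.

For a valid schedule, $a$ is always $\theta$-stable on $U$. This is trivial at the start. At any step, Theorem 2(ii) shows that every minimizer of (4) agrees with $a$ outside $B(X,R)$. Restricting the minimization to $B(X,R)\cap(U\cup X)$ therefore does not change its value.

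No edge joins two groups, so the restricted objective is a constant plus one separate term for each group. The parallel update thus produces a minimizer of (4), and Theorem 2(i) preserves stability. At the end, Lemma 1 and (2) give the stated properties of $a$. It remains to build valid schedules.

*(a)* For $k\ge0$, put

$$
m_k=\frac{16^{k+1}}p,\qquad q_k=\lceil2\log_2m_k\rceil,\qquad\Gamma=\sum_{k\ge0}\frac{q_k}{4^k},\qquad\delta_k=\frac{\varepsilon}{4^k\Gamma}.
$$

Then $\Gamma=O(\log(1/p))$. Let $R_0$ be the least power of two with $\delta_0R_0^2>20N\ln(4K)$. Let $k^*=\lfloor\log_{16}N\rfloor$ and $R_k=R_0/2^k$ for $0\le k\le k^*$. These are integers because $R_0>\sqrt N\ge2^{k^*}$.

Define the *level* of a SAP $v$ as the largest $k\le k^*$ with

$$
|B(v,R_k)|\le N/16^k.
$$

The value $k=0$ always qualifies, and all levels are found in $O(R_0)$ rounds. Let $Y_k$ be the set of SAPs of level $k$. Every $v\in Y_k$ satisfies

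$$
|B(v,R_k)|>N/16^{k+1}\ge N/m_k.
$$

For $k<k^*$ this follows from the maximality of $k$, since $B(v,R_k)\supseteq B(v,R_{k+1})$. For $k=k^*$ it follows from $N<16^{k^*+1}$.

Process the levels in the order $k=k^*,\dots,0$. At level $k$, apply Lemma 2 to $(Y_k,R_k,m_k)$, and use each resulting set $X_i$ in a step $(X_i,R_k,\delta_k)$. All applications succeed except with probability $\sum_k2/m_k<p$, and then the sets cover $\mathcal N$. The increments sum to at most $\sum_kq_k\delta_k=\varepsilon$.

During level $k$, each $v\in U$ has some level $j\ge k$. Hence $R_j\le R_k$ and

$$
\delta_kR_j^2=\frac{\delta_0R_0^2}{4^{k+j}}>20\ln(4K)\frac N{16^j}\ge20\ln(4K)\,|B(v,R_j)|.
$$

So $v$ is $(R_j,\delta_k)$-shielded, and the schedule is valid.

Level $k$ takes $O(q_kR_k\log m_k)$ rounds. The total is

$$
O\Big(R_0\sum_{k\ge0}2^{-k}\big(k+\log(1/p)\big)^2\Big)=O\big(R_0\log^2(1/p)\big).
$$

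Since $R_0=O(\sqrt{N\log(2K)\log(1/p)/\varepsilon})$, part (a) follows.

*(b)* Put $m=16N$, $q=\lceil2\log_2m\rceil$ and $\delta=\varepsilon/q$. Let $R$ be the least power of two with $\delta R>5\Delta\ln(KN)$. Every SAP is then $(R,\delta)$-shielded. Lemma 2 with $Y=\mathcal N$ gives a valid schedule, except with probability $2/m<1/N$. It takes $O(qR\log N)$ rounds, which is the stated bound.

*(c)* We use the theorem of Rozhoň and Ghaffari [11]. In $\log^{O(1)}N$ deterministic LOCAL rounds, the vertices of any $N$-vertex graph can be partitioned into $q=O(\log N)$ classes such that each component of each class has diameter $O(\log N)$.

Put $\delta=\varepsilon/q$. Let $R$ be the least power of two with $\delta R>5\Delta\ln(KN)$ or $\delta R^2>20N\ln(4K)$. Every SAP is $(R,\delta)$-shielded. Apply the cited theorem to the graph joining SAPs at hop distance at most $2R+1$. One round on that graph costs $2R+1$ rounds on $\mathcal G$.

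The classes $X_i$ give a valid schedule. The members of $X_i$ in one group belong to one component of their class, so each group lies in a ball of radius $O(R\log N)$. The total time is $R\log^{O(1)}N$. ∎

**Remark.** i) As in [1], the SAPs are assumed to follow the protocol. The penalty is only a device of the algorithm, and the output is an exact NE of the original game. ii) The minimization within a group may take exponential time. As in [5], the bounds concern communication rounds. iii) None of the round bounds depends on $M$, and the error per unit of load in (1) does not depend on the density of the network.

## IV. Lower Bounds and Discussion

**Theorem 4.** *Consider geometric networks of $N$ SAPs on a line, with $M=2$ and unit loads. The SAPs may know their own positions and share randomness.*

*(a) An algorithm that outputs an NE with probability greater than $1/2$ on every such network of degree at most $\Delta$ needs $\Omega(\min\{\Delta,\sqrt N\})$ rounds.*

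*(b) For $1/N\le\varepsilon\le1$, an algorithm that outputs a profile satisfying (1) with probability greater than $1/2$ on every such network needs $\Omega(\sqrt{N/\varepsilon})$ rounds.*

*Proof.* Scale so that $d_0=1$, and consider an algorithm with at most $r$ rounds, where $r\ge1$. We build four networks, indexed by $\alpha,\beta\in\{0,1\}$, by placing several SAPs at each of a sequence of sites.

A *window* consists of $2r+1$ *blocks* of three sites each, with consecutive sites $3/4$ apart. Place three windows from left to right, starting at coordinate $1$, with gaps of length $15/4$ between them. Fill the gaps with equally spaced sites:

- The first gap receives $1+\alpha$ blocks of three sites.
- The second gap receives one block of $3+\beta$ sites.

All spacings lie strictly between $1/2$ and $1$. So two SAPs are adjacent exactly when their sites are equal or consecutive.

Number the sites $1,\dots,\tau$ from the left, so that $\tau=O(r)$. Let $t_1,t_2,t_3$ be the first sites of the middle blocks of the three windows. Then

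$$
t_2-t_1=6r+6+3\alpha\equiv\alpha\pmod 2. \tag{7}
$$

Site $t$ receives $\nu_t$ SAPs, as specified below. The SAPs in the windows have the same positions and identifiers in all four networks. Distant isolated SAPs bring the total to $N$.

The SAPs of the three middle blocks see nothing outside their windows in $r$ rounds. Their joint output therefore has the same distribution in all four networks. We show that each joint output is compatible with success in at most two of the networks. The four success probabilities then sum to at most two, so one of them is at most $1/2$.

Let $y_t$ be the number of SAPs at site $t$ on channel 1 minus the number on channel 2. Put $y_0=y_{\tau+1}=\nu_0=0$ and $h_t=y_{t-1}+y_t+y_{t+1}$.

*(a)* A site at coordinate $x$ receives $2\lceil2x\rceil$ SAPs if it is the last site of its block, and $2\lceil2x\rceil-1$ otherwise. Since all spacings exceed $1/2$, the numbers $\nu_t$ strictly increase. The construction uses $O(r^2)$ SAPs and has degree $O(r)$. It is therefore available whenever $r\le c\min\{\Delta,\sqrt N\}$, for an absolute constant $c>0$.

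A SAP at site $t$ on channel 1 has $h_t-1$ more neighbors on its own channel than on the other. The case of channel 2 is symmetric. So at an NE,

$$
h_t\ge2\ \Rightarrow\ y_t=-\nu_t,\qquad h_t\le-2\ \Rightarrow\ y_t=\nu_t. \tag{8}
$$

Call site $t$ *uniform* if $|y_t|=\nu_t$. We claim that if a site $t\ge3$ is uniform, then site $t-1$ is uniform with the opposite sign. By symmetry let $y_t=\nu_t$, and suppose that $h_{t-1}\le1$. Then

$$
h_{t-2}=h_{t-1}-y_t+y_{t-3}\le1-\nu_t+\nu_{t-3}\le-2.
$$

By (8), $y_{t-2}=\nu_{t-2}$. Hence $h_{t-1}\ge\nu_{t-2}-\nu_{t-1}+\nu_t\ge2$, a contradiction. So $h_{t-1}\ge2$, and (8) proves the claim.

Now fix the outputs of the middle blocks, and suppose that they extend to an NE.

*Case 1: site $t_2$ is uniform.* By the claim, the signs alternate from $t_2$ down to $t_1$. By (7), the sign of $y_{t_1}y_{t_2}$ determines $\alpha$.

*Case 2: site $t_2$ is not uniform.* By the claim, no later site is uniform. Thus $|h_t|\le1$ for all $t\ge t_2$, by (8).

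For $t<\tau$, the parity of $h_t$ is that of $\nu_{t-1}+\nu_t+\nu_{t+1}$. A block of three sites has parities odd, odd, even. A block of four has parities odd, odd, odd, even. Hence $h_t=0$ for $t_2\le t<\tau$, with one exception: if $\beta=1$, then $h_t=\eta\in\{-1,1\}$ at the second site of the block of four.

Write $(i,j,k)=(y_{t_2},y_{t_2+1},y_{t_2+2})$, so that $i+j+k=0$. If $\beta=0$, this triple repeats in every later block.

If $\beta=1$, the triple repeats up to the second gap, whose block reads $(i,j,k+\eta,i-\eta)$. Every later block reads $(j,k+\eta,i-\eta)$. This triple differs from $(i,j,k)$, because equality would give $j=i$ and $k=i-\eta$, hence $3i=\eta$. So comparing the blocks at $t_2$ and $t_3$ determines $\beta$.

In either case at most two networks are compatible with the outputs. This proves (a).

*(b)* Give every site $\nu=\lceil2\sqrt{\varepsilon N}\rceil$ SAPs. Since $\varepsilon N\ge1$, we have $\nu\le3\sqrt{\varepsilon N}$. The construction is therefore available whenever $r\le c\sqrt{N/\varepsilon}$, for an absolute constant $c>0$.

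For sites $t$ and $t'$, the number of ordered pairs of SAPs, one from each site, that use the same channel is $(\nu^2+y_ty_{t'})/2$. For $t=t'$ this includes the $\nu$ diagonal pairs. So $2S$ equals $\sum_ty_t^2+2\sum_ty_ty_{t+1}$ plus a constant. Rearranging gives

$$
2(S-S^*)=\sum_{t=1}^{\tau-1}(y_t+y_{t+1})^2+\sum_{t=2}^{\tau-1}(\nu^2-y_t^2). \tag{9}
$$

The constant is correct because the right side is nonnegative and vanishes at $y_t=(-1)^t\nu$.

Here $L=N$. If (1) holds, then (9) is at most $2\varepsilon N\le\nu^2/2$. Hence $y_t^2\ge\nu^2/2$ for $2\le t\le\tau-1$. Two consecutive such values of equal sign would contribute at least $2\nu^2$ to (9), so their signs alternate. By (7), the sign of $y_{t_1}y_{t_2}$ determines $\alpha$. This proves (b). ∎

Theorems 3 and 4 have the following consequences for worst-case complexity:

- For bounded loads, fixed error probability below $1/2$ and $1/N\le\varepsilon\le1$, reaching an NE that satisfies (1) takes $\Theta(\sqrt{N/\varepsilon})$ rounds. This holds both for arbitrary graphs and for the geometric model of [1].
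- Under the same assumptions on loads and error, reaching any NE takes $\Theta(\sqrt N)$ rounds. For fixed $\varepsilon$, near-optimality thus costs only a constant factor.
- Finding a locally optimal cut takes $\min\{\Delta,\sqrt N\}$ rounds up to factors polylogarithmic in $N$, both deterministically and with randomization. This closes the polynomial gap in [5].

## V. Conclusion

The optimum of the load-aware spectrum access game was known to be an NE, but the equilibrium reached by distributed learning had no guarantee relative to it. We bounded the loss at an arbitrary NE, and showed that an exact NE within $\varepsilon$ per unit of load of the optimum can be reached in $O(\sqrt{N\log(2K)/\varepsilon})$ LOCAL rounds with fixed error probability. For bounded loads and $1/N\le\varepsilon\le1$, two-channel networks on a line show that this order is optimal. It remains open whether the dependence on $K$ and the logarithmic factors in the deterministic bound are necessary, and whether the same round bounds can be attained with polynomial local computation.
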